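\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Spike-timing-dependent Hebbian learning\\ through a single supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian learning makes the inputs of a neuron compete with each other. For a spike-timing-dependent rule with constant learning rate, Dexheimer, Gaudlitz and Schmidt-Hieber proved that the input with an initial lead wins with high probability, and that it does so exponentially fast. We give a proof of their theorem, with all its constants, in little more than a page. A weighted sum of powers of weight ratios is a supermartingale as long as it is small, and this fact controls both the failure probability and the speed. The argument also allows larger learning rates and yields an exponent that does not depend on the number of inputs.
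\end{abstract}

\section{Introduction}

According to Hebb's postulate \cite{Hebb}, a synapse gains strength when it helps to make the receiving neuron fire. A stronger synapse is in turn more likely to cause the next spike, so an early advantage tends to grow. Dexheimer, Gaudlitz and Schmidt-Hieber \cite{DGS} made this precise for a \emph{spike-timing-dependent plasticity (STDP)} rule with $d$ input neurons and one output neuron. Their main result \cite[Theorem~2.2]{DGS} concerns the probability that the initially leading input triggers the next output spike. Outside an event of small probability, it tends to one exponentially fast, although neither the learning rate nor the noise is reduced over time.

The proof in \cite[Section~A.1]{DGS} treats the rule as noisy gradient descent on the probability simplex. It expands the normalised update and bounds the remainder, derives a recursion for the error, and shows by induction that the lead survives while $d$ noise martingales stay small. The second moments of these martingales are then bounded with the help of the convergence rate.

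We take a shorter route. The rule is multiplicative, so the normalisation cancels from the ratio of two probabilities. We raise these ratios to a power of order $1/\alpha$, where $\alpha$ is the learning rate, and combine them into one potential. A small potential forces the leading input to keep half of its lead, and such a lead makes the potential contract in expectation.

This note offers:
\begin{enumerate}
\item \textbf{A short proof.} We obtain \cite[Theorem~2.2]{DGS} at full strength from one stopped supermartingale. The normalised update is never expanded, and there is no variance computation and no union bound over the inputs. Besides elementary inequalities we use Hoeffding's lemma for one bounded random variable. No result of \cite{DGS} is assumed.
\item \textbf{Sharper bounds.} The same proof weakens the condition on the learning rate and improves the exponent. Neither of them involves $d$.
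\end{enumerate}

\subsection*{Related literature}

The model, the theorem and the idea of working on an event where half of the initial lead survives are due to \cite{DGS}, whose analysis builds on Mertikopoulos, Hallak, Kavis and Cevher \cite{MHKC}. We know of no other proof of the theorem.

Our tools have a long history. Cohen, H\'eliou and Mertikopoulos \cite{CHM} follow log-ratios of probabilities to prove local convergence of exponential weights to a strict equilibrium, with decreasing step sizes when the feedback is noisy. Closest to our argument is the stochastic extension in Hirota \cite{Hirota}, where the step size is constant and an exponential supermartingale, together with Ville's inequality \cite{Ville}, keeps the log-ratios in a box near the target. Exponential test functions for learning models with small constant steps already appear in Norman \cite{Norman}. Stopping a Lyapunov function when it leaves a sublevel set is the classical method of Kushner \cite{Kushner}, and averaging exponential supermartingales is the method of mixtures, see Robbins \cite{Robbins}.

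What we add is the choice of the mixture and the observation that its size alone controls the lead (Lemma~\ref{lem:gap}). Confining every ratio to a common interval and applying a union bound costs a factor $d-1$. This is too much here, because the learning rates admitted in \cite{DGS} do not tend to zero as $d\to\infty$ for a fixed lead. Weighting each input by its initial probability removes this factor.

\subsection{Notation}

\textbf{Vectors.} The standard basis of $\mathbb{R}^d$ is $\e_1,\dots,\e_d$, and $\|\mathbf{u}\|_1=\sum_i|u_i|$. We write $a\wedge b=\min(a,b)$.

\noindent\textbf{Probability.} An event $A$ has complement $A^c$ and indicator $\1_A$. We use the convention $\inf\emptyset=\infty$.

\subsection{The Hebbian learning rule}

In the model of \cite{DGS}, input $i$ has a firing rate $\lambda_i>0$ and, after $k$ output spikes, a weight $w_i(k)\ge0$. The initial weights are deterministic and not all zero. The weights and the \emph{spike-triggering probabilities} $\p(k)=(p_1(k),\dots,p_d(k))^\top$ obey
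\begin{equation}\label{eq:rule}
w_i(k+1)=w_i(k)\big(1+\alpha Y_i(k)\big),\qquad
p_i(k)=\frac{\lambda_iw_i(k)}{\sum_{j=1}^d\lambda_jw_j(k)},\qquad k=0,1,\dots,
\end{equation}
where $\mathbf{Y}(k)=\mathbf{B}(k)+\mathbf{Z}(k)$. Given the past, $\mathbf{B}(k)$ equals $\e_i$ with probability $p_i(k)$. The noise $\mathbf{Z}(k)$ is independent of the past and has centred i.i.d.\ entries of absolute value at most $Q-1$, where $Q>1$. Let $\F_k$ be the $\sigma$-algebra generated by $(\mathbf{B}(\ell),\mathbf{Z}(\ell))_{\ell<k}$. All we need to know about $\mathbf{Y}(k)$ is that
\begin{equation}\label{eq:noise}
|Y_i(k)|\le Q\qquad\text{and}\qquad \E[Y_i(k)\mid\F_k]=p_i(k),\qquad i=1,\dots,d.
\end{equation}

Throughout, we write
\[
\Delta:=p_1(0)-\max_{i\ge2}p_i(0)\qquad\text{and}\qquad q:=1-p_1(0),
\]
and we assume $\Delta>0$. The learning rates in all our statements satisfy $\alpha Q\le1/2$, so the factors in \Eq{eq:rule} are positive. If $q=0$, then $\p(k)=\e_1$ for all $k$ and nothing has to be shown. We therefore assume $q>0$, and in particular $d\ge2$.

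\section{Representation through weight ratios}\label{sec:representation}

We measure the growth of the $i$th weight against that of the first by
\[
X_i(k):=\prod_{\ell=0}^{k-1}\frac{1+\alpha Y_i(\ell)}{1+\alpha Y_1(\ell)}.
\]
For each $k$, this is a positive, bounded and $\F_k$-measurable random variable, and $X_i(0)=X_1(k)=1$. By \Eq{eq:rule},
\begin{equation}\label{eq:representation}
p_i(k)=\frac{p_i(0)X_i(k)}{p_1(0)+S(k)},\qquad\text{where}\quad S(k):=\sum_{j=2}^dp_j(0)X_j(k).
\end{equation}
For a real exponent $m\ge1$, define the potential
\[
V(k):=\sum_{i=2}^dp_i(0)X_i(k)^m,
\]
which starts at $V(0)=q$. The next lemma holds path by path. All proofs are in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:gap}
If $V(k)\le m\Delta/3$, then $p_1(k)-p_i(k)\ge\Delta/2$ for all $i\ge2$.
\end{lemma}

\subsection{Linear convergence}\label{subsec:convergence}

The threshold in Lemma~\ref{lem:gap} grows with $m$, while the starting value of $V$ does not. It thus pays to take $m$ as large as the noise permits, which leads to the following result.

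\begin{theorem}\label{thm:main}
If $0<\alpha\le\Delta/(12Q^2)$, then there is an event $\Theta$ such that
\begin{equation}\label{eq:probability}
\P(\Theta^c)\le\frac{36Q^2\alpha q}{\Delta^2}
\end{equation}
and, for every $k\ge0$,
\begin{equation}\label{eq:rate}
\E\big[\|\p(k)-\e_1\|_1\1_\Theta\big]
\le\frac{2q}{q+p_1(0)e^{\alpha\Delta k/4}}
\le2q\exp\Big(-\frac{\alpha\Delta p_1(0)}{4}k\Big).
\end{equation}
\end{theorem}

A comparison of constants gives the main theorem of \cite{DGS} in its original form.

\begin{corollary}[{\cite[Theorem~2.2]{DGS}}]\label{cor:DGS}
Let $\epsilon\in(0,1)$ and let the learning rate satisfy
\begin{equation}\label{eq:DGS}
0<\alpha\le\frac{\Delta^2}{16Q^2}\Big((1-Q\alpha)^3\wedge\frac{1}{256(1-p_1(0))}\Big(4\frac{\Delta}{d}+\Delta^2\Big)\epsilon\Big).
\end{equation}
For a suitable event $\Theta$ with $\P(\Theta)\ge1-\epsilon/2$ and every $k\ge0$,
\[
\E\big[\|\p(k)-\e_1\|_1\1_\Theta\big]\le2\big(1-p_1(0)\big)\exp\Big(-\frac{\alpha}{16}\Big(4\frac{\Delta}{d}+\Delta^2\Big)k\Big).
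\]
Moreover, for every $\delta>0$,
\[
\P\big(\|\p(k)-\e_1\|_1\ge\delta\big)\le\epsilon
\qquad\text{whenever}\qquad
k\ge\frac{16d}{\alpha\Delta(4+d\Delta)}\log\Big(\frac{4(1-p_1(0))}{\epsilon\delta}\Big).
\]
\end{corollary}

\begin{remark}
By Theorem~\ref{thm:main}, the condition $\alpha\le\Delta^2\epsilon/(72Q^2)$ already guarantees $\P(\Theta)\ge1-\epsilon/2$. For large $d$ and $q\ge1/2$, \Eq{eq:DGS} asks for $\alpha$ of order $\Delta^4\epsilon/Q^2$. Furthermore, the first bound in \Eq{eq:rate} decays with exponent $\alpha\Delta/4$, whereas the exponent in Corollary~\ref{cor:DGS} approaches $\alpha\Delta^2/16$ as $d\to\infty$.
\end{remark}

The proof of Theorem~\ref{thm:main}, written out in Subsection~\ref{subsec:proofs}, has three steps.
\begin{enumerate}
\item While the lead is at least $\Delta/2$, one update changes $\log X_i^m$ by an amount with mean at most about $-m\alpha\Delta/2$ and size of order $m\alpha Q$. For $m=\Delta/(12Q^2\alpha)$, Hoeffding's lemma shows that $X_i^m$ contracts in expectation.
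\item By Lemma~\ref{lem:gap}, this remains so until $V$ exceeds $m\Delta/3$. A nonnegative supermartingale started at $q$ does that with probability at most $3q/(m\Delta)$, which is \Eq{eq:probability}.
\item The error $1-p_1(k)$ is a concave function of $S(k)$. Jensen's inequality therefore turns the contraction into \Eq{eq:rate}.
\end{enumerate}

\section{Extensions and limitations}\label{sec:extensions}

\textbf{Exponentially small failure probability.} Stopping the same potential at another level gives a bound that is exponentially small in $1/\alpha$. It is of the type obtained for exponential weights in \cite{Hirota}, with explicit constants that are free of $d$.

\begin{proposition}\label{prop:exponential}
Theorem~\ref{thm:main} remains true if \Eq{eq:probability} is replaced by $\P(\Theta^c)\le qe^{-u}/u$, where $u:=\Delta^2/(84Q^2\alpha)$.
\end{proposition}

\noindent In particular, $\P(\Theta)\ge1-\epsilon/2$ can be achieved as soon as $\alpha\le\Delta^2/(84Q^2\log(e/\epsilon))$.

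\medskip
\noindent\textbf{Dependent noise.} Since only \Eq{eq:noise} is used, the entries of $\mathbf{Z}(k)$ may depend on each other, on $\mathbf{B}(k)$ and on the past, provided that they stay bounded by $Q-1$ and conditionally centred given $\F_k$.

\medskip
\noindent\textbf{Scope.} We take \Eq{eq:rule} as given and refer to \cite{DGS} for its biological motivation. The proof relies on the multiplicative form of the rule, so it does not cover noisy gradient descent in general. Ties ($\Delta=0$) are excluded, and we do not claim that the constants are optimal.

\appendix
\section{Technical appendix}\label{sec:appendix}

We begin with the link between the potential and the lead.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Bernoulli's inequality $x^m\ge1+m(x-1)$ gives $x\le1+x^m/m$ for $x\ge0$. Take $x=X_i(k)$ and multiply by $p_i(0)$. Using $V(k)/m\le\Delta/3$, once for a single $i\ge2$ and once for the sum over all of them, we find
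\begin{equation}\label{eq:excess}
p_i(0)X_i(k)\le p_i(0)+\frac{\Delta}{3}\qquad\text{and}\qquad S(k)\le q+\frac{\Delta}{3}.
\end{equation}
Since $\Delta\le1$, \Eq{eq:representation} yields
\[
p_1(k)-p_i(k)=\frac{p_1(0)-p_i(0)X_i(k)}{p_1(0)+S(k)}
\ge\frac{\Delta-\Delta/3}{1+\Delta/3}\ge\frac{\Delta}{2}.\qedhere
\]
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:convergence}}\label{subsec:proofs}

Under the assumption of Theorem~\ref{thm:main}, set
\[
m:=\frac{\Delta}{12Q^2\alpha}\ge1\qquad\text{and}\qquad\rho:=e^{-\alpha\Delta/4}<1.
\]
Hoeffding's lemma \cite{Hoeffding} says that a random variable $W$ with $|W|\le c$ satisfies $\E[e^{sW}]\le\exp(s\E[W]+s^2c^2/2)$ for all real $s$. We use it for a single update.

\begin{lemma}\label{lem:step}
Let $i\ge2$. On the event $\{p_1(k)-p_i(k)\ge\Delta/2\}$,
\begin{equation}\label{eq:contraction}
\E\big[X_i(k+1)^m\mid\F_k\big]\le\rho^mX_i(k)^m.
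\end{equation}
\end{lemma}

\begin{proof}
Put $W:=Y_i(k)-Y_1(k)$. The inequalities $e^{x-x^2}\le1+x\le e^x$, valid for $|x|\le1/2$, give
\[
\frac{X_i(k+1)}{X_i(k)}=\frac{1+\alpha Y_i(k)}{1+\alpha Y_1(k)}\le\exp\big(\alpha W+\alpha^2Q^2\big).
\]
By \Eq{eq:noise}, we have $|W|\le2Q$, and $\E[W\mid\F_k]\le-\Delta/2$ on the given event. Hoeffding's lemma with $s=m\alpha$, applied conditionally on $\F_k$, shows that
\[
\frac{\E[X_i(k+1)^m\mid\F_k]}{X_i(k)^m}
\le\exp\Big(-\frac{m\alpha\Delta}{2}+2m^2\alpha^2Q^2+m\alpha^2Q^2\Big).
\]
As $m\ge1$, the last two terms in the exponent add up to at most $3m^2\alpha^2Q^2=m\alpha\Delta/4$.
\end{proof}

A stopping time now joins the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
b:=\frac{m\Delta}{3},\qquad\tau:=\inf\{k\ge0:V(k)>b\},\qquad\Theta:=\{\tau=\infty\}.
\]
By Lemmas~\ref{lem:gap} and~\ref{lem:step}, \Eq{eq:contraction} holds for all $i\ge2$ on the event $\{\tau>k\}\in\F_k$. Multiplying by $p_i(0)$ and summing shows that $V(k\wedge\tau)$ is a nonnegative supermartingale. Hence
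\[
b\,\P(\tau\le k)\le\E[V(k\wedge\tau)]\le V(0)=q.
\]
Letting $k\to\infty$ gives $\P(\Theta^c)\le q/b=36Q^2\alpha q/\Delta^2$, which is \Eq{eq:probability}.

Since $\{\tau>k+1\}\subseteq\{\tau>k\}$, iterating \Eq{eq:contraction} gives $\E[X_i(k)^m\1_{\{\tau>k\}}]\le\rho^{mk}$ for $i\ge2$. By Jensen's inequality, $\E[X_i(k)\1_\Theta]\le\rho^k$, and so $\E[S(k)\1_\Theta]\le q\rho^k$. According to \Eq{eq:representation},
\[
\|\p(k)-\e_1\|_1=2\big(1-p_1(k)\big)=f\big(S(k)\big),\qquad\text{where}\quad f(s):=\frac{2s}{p_1(0)+s}.
\]
The function $f$ is concave and increasing on $[0,\infty)$, with $f(0)=0$. Therefore
\[
\E\big[\|\p(k)-\e_1\|_1\1_\Theta\big]=\E\big[f\big(S(k)\1_\Theta\big)\big]\le f(q\rho^k)=\frac{2q}{q+p_1(0)\rho^{-k}}.
\]
Finally, $q+p_1(0)\rho^{-k}\ge\rho^{-p_1(0)k}$ by the arithmetic--geometric mean inequality with weights $q$ and $p_1(0)$. This proves \Eq{eq:rate}.
\end{proof}

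\begin{proof}[Proof of Corollary~\ref{cor:DGS}]
Write $\gamma:=4\Delta/d+\Delta^2$ and note that $\gamma\le3$. The first term of the minimum in \Eq{eq:DGS} gives $\alpha\le\Delta^2/(16Q^2)\le\Delta/(12Q^2)$, so Theorem~\ref{thm:main} applies. The second term gives
\[
\P(\Theta^c)\le\frac{36Q^2\alpha q}{\Delta^2}\le\frac{36\gamma\epsilon}{4096}\le\frac{\epsilon}{2}.
\]
From $1=\sum_ip_i(0)\le d\,p_1(0)-(d-1)\Delta$ and $d\ge2$ we get $p_1(0)\ge1/d+\Delta/2$. Thus $\Delta p_1(0)/4\ge\gamma/16$, and \Eq{eq:rate} implies the claimed bound on the expectation. By Markov's inequality,
\[
\P\big(\|\p(k)-\e_1\|_1\ge\delta\big)\le\frac{\epsilon}{2}+\frac{2q}{\delta}e^{-\alpha\gamma k/16}.
\]
The right-hand side is at most $\epsilon$ if $k\ge\frac{16}{\alpha\gamma}\log\frac{4q}{\epsilon\delta}$. This is the stated range of $k$, because $\gamma=\Delta(4+d\Delta)/d$.
\end{proof}

\subsection{Proof for Section~\ref{sec:extensions}}

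\begin{proof}[Proof of Proposition~\ref{prop:exponential}]
The proof of Theorem~\ref{thm:main} gives \Eq{eq:rate} and $\P(\Theta^c)\le q/b$ for every level $b>0$ such that $V(k)\le b$ implies \Eq{eq:excess}. Take $t:=1+\Delta/6$ and $b:=m\Delta t^{m-1}/6$. Replacing $x$ by $x/t$ in $x\le1+x^m/m$ gives
\[
x\le t+\frac{x^m}{mt^{m-1}}=1+\frac{\Delta}{6}+\frac{\Delta}{6}\cdot\frac{x^m}{b},\qquad x\ge0.
\]
If $V(k)\le b$, it follows that $\sum_{i\in I}p_i(0)X_i(k)\le\sum_{i\in I}p_i(0)+\Delta/3$ for every $I\subseteq\{2,\dots,d\}$, which contains \Eq{eq:excess}. Since $t\le7/6$, $\log t\ge1-1/t\ge\Delta/7$ and $u=m\Delta/7$, we conclude that
\[
\P(\Theta^c)\le\frac{q}{b}=\frac{6tq}{m\Delta}\,t^{-m}\le\frac{7q}{m\Delta}e^{-m\Delta/7}=\frac{qe^{-u}}{u}.\qedhere
\]
\end{proof}

\end{document}
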